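# An Elementary Proof of the Relative Error Guarantee for Khatri-Rao Volume Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Khatri-Rao volume sampling (KRVS) approximates the least-squares problems arising in CP decomposition by using a small, dependent sample of rows. Known error analyses for such samples rely on matrix concentration. This work gives a short proof that uses only the normal equations, elementary determinant identities and convexity. The key observation is that the solution on $K+1$ rows is a weighted average of stochastic gradient steps taken from its leave-one-out solutions. For $N$ factors with $R$ columns, we obtain $(1+\epsilon)$ relative error with probability $1-\delta$ whenever $K\ge R^N\max\{C\log(R/\delta),\,c/(\epsilon\delta)\}$. Any $c>1$ is allowed for a suitable $C$, and the originally stated $C$ allows $c=1.02$. The original theorem is printed with $c=1$. We show that this statement is false for every $C$, so the range $c>1$ is the best possible.

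## 1 Introduction

The CP decomposition expresses multi-modal data as a sum of $R$ rank-one tensors. It is usually computed by alternating least squares (ALS), in which every step is a regression whose design matrix is a Khatri-Rao product (Kolda & Bader, 2009). The height of this matrix is exponential in the number of modes, which makes row sampling attractive.

Cheng et al. (2016) and Larsen & Kolda (2022) sample rows independently, using the leverage scores of the factors. The KRVS paper (Anonymous, n.d.) reweights such a sample by its volume, which makes the solution unbiased. Its main result, Theorem 6, asserts that the squared residual is within a factor $1+\epsilon$ of optimal, with probability at least $1-\delta$, for all $\epsilon,\delta\in(0,1)$ and

$$K\ge R^N\max\{C\log(R/\delta),\,1/(\epsilon\delta)\},\qquad C=144/(1-\sqrt2)^2. \tag{1}$$

The argument given there inserts the marginals of KRVS into a theorem for independent samples. That theorem does not apply, because the KRVS rows are dependent and are not rescaled by their marginals. Valid analyses of volume rescaled sampling exist, but need considerably more machinery (Section 3). This work makes the following contributions.

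1. **A short proof.** One leave-one-out identity reduces the guarantee to a scalar recursion. No subspace embedding, matrix tail bound or marginal probability is needed.

2. **An explicit bound in expectation.** The expected relative excess error is at most $\eta$ once $K\ge R+R^N(1/\eta+\log(R/\eta))$. This gives the asserted guarantee with $1.02/(\epsilon\delta)$ in place of $1/(\epsilon\delta)$ in Equation (1). A larger $C$ brings this coefficient arbitrarily close to $1$.

3. **A necessary correction.** We do not prove the general statement with coefficient exactly $1$, because it is false. We give a counterexample for the KRVS distribution, for every $N$ and $C$.

Section 2 collects the background, and Section 3 discusses earlier proofs. Section 4 proves the main theorem, which Section 5 applies to CP decomposition. Section 6 examines the coefficient $1$ and is not used in the main proof. Section 7 concludes.

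## 2 Background

**Notations:** We write $\langle K\rangle=\{1,\dots,K\}$. The determinant of $\mathbf A$ is $|\mathbf A|$, the Kronecker product is $\otimes$, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural. If a least-squares solution is not unique, we take the one of minimum norm.

**Definition 1 (Khatri-Rao product).** *For matrices $\mathbf A^{(n)}\in\mathbb R^{I_n\times R}$, $n\in\langle N\rangle$, column $j$ of $\odot_{n=1}^N\mathbf A^{(n)}$ is the Kronecker product of the $j$th columns of the factors.*

**Definition 2 (Leverage scores).** *The leverage scores of a matrix are the diagonal entries of the orthogonal projector onto its column space.*

Throughout, $\mathbf X=\odot_{n=1}^N\mathbf A^{(n)}$, and its rows are indexed by $i=(i_1,\dots,i_N)$. Let $l_i$ and $l^{(n)}_{i_n}$ be the leverage scores of $\mathbf X$ and $\mathbf A^{(n)}$, and put

$$q_i:=\prod_{n=1}^N \frac{l^{(n)}_{i_n}}{R}.$$

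Each factor is assumed to have rank $R$. The KRVS paper assumes this implicitly, since it is what makes $\mathbf q$ a probability distribution. Two known facts are used, and both have short proofs.

**Fact 1** (Cheng et al., 2016). *The matrix $\mathbf X$ has rank $R$, and $l_i\le R^Nq_i$ for all $i$.*

*Proof.* The columns of $\mathbf X$ are among the linearly independent columns of $\otimes_n\mathbf A^{(n)}$. Hence the projector of $\mathbf X$ is at most the projector of $\otimes_n\mathbf A^{(n)}$ in the semidefinite order. The latter is the Kronecker product of the factors' projectors. Compare the diagonal entries. □

**Fact 2** (Cauchy–Binet in expectation). *If the rows of $\mathbf Z\in\mathbb R^{R\times R}$ are independent copies of a finitely supported random vector $\mathbf a^{\mathrm T}$, then $\mathbb E|\mathbf Z|^2=R!\,|\mathbb E[\mathbf a\mathbf a^{\mathrm T}]|$.*

*Proof.* Expanding both determinants gives $\sum_{\sigma,\pi}\operatorname{sgn}(\sigma)\operatorname{sgn}(\pi)\prod_k\mathbb E[a_{\sigma(k)}a_{\pi(k)}]$. For each permutation $\sigma$, the sum over $\pi$ equals $|\mathbb E[\mathbf a\mathbf a^{\mathrm T}]|$. □

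## 3 Related Works

**Concentration based proofs:** Dereziński et al. (2018) introduced volume rescaled sampling. For exact leverage scores, they proved that $O(R\log(R/\delta)+R/(\epsilon\delta))$ rows suffice. Their proof controls pairwise dependence with a Hadamard product inequality, and obtains a subspace embedding by coupling with sampling without replacement.

The simplest earlier route that we know is that of Dereziński et al. (2022), extended to more general sampling densities by Nouy & Michel (2023). It splits the sample into a size $R$ volume sample and $K-R$ independent rows, applies a matrix Chernoff bound to the independent part, and estimates the residual term on the resulting good event. For a bound in expectation, the bad event is treated separately using inverse moment formulas.

**Leave-one-out identities:** The case $t=0$ of our Lemma 2 is the identity behind reverse iterative volume sampling (Dereziński & Warmuth, 2017; 2018). The same authors proved the bound at $K=R$ that starts our recursion. Its derivation from Cramer's rule is also known; see, for example, Huang et al. (2026, Lemma D.1). The leave-one-out residual formula is classical, and Forster & Warmuth (2000) used leave-one-out losses to bound the expected loss in regression.

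**Stochastic gradient methods:** Our estimate for a single gradient step is the standard one from the analysis of randomized Kaczmarz and stochastic gradient methods (Strohmer & Vershynin, 2009; Needell et al., 2014). The bound closest in form to ours is that of Epperly et al. (2024, Appendix C). They start a preconditioned, tail-averaged Kaczmarz method from a volume sample and use $R+R\log(2R/\eta)+(4R-2)/\eta$ rows. Their result concerns the averaged iterate, which differs from the sampled least-squares solution.

**Comparison with our work:** The step that we have not found in earlier work is that the leave-one-out average is unchanged when each term takes a gradient step on its omitted row. Convexity, used as in the Rao–Blackwell theorem, then transfers the one-step gradient estimate to the least-squares solution. Table 1 compares the ingredients.

| Analysis | Treatment of dependence | Control of the sampled Gram matrix |
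|---|---|---|
| Dereziński et al. (2018) | Pairwise marginals, Hadamard product inequality, coupling | Matrix tail bound |
| Dereziński et al. (2022); Nouy & Michel (2023) | Decomposition into determinantal and independent parts | Matrix Chernoff bound, inverse moments |
| **This work** | One leave-one-out identity | Not needed |

Table 1: Ingredients of relative error proofs for volume rescaled sampling.

## 4 Khatri-Rao Volume Sampling (KRVS)

Section 4.1 recalls the sampling distribution. Section 4.2 states and proves the main result.

### 4.1 Review of the sampling distribution

Let $\boldsymbol\omega=(\omega_1,\dots,\omega_K)$, $K\ge R$, be a sequence of indices in the support of $\mathbf q$. Let $\mathbf T_{\boldsymbol\omega}$ be the matrix whose $k$th row selects entry $\omega_k$ and divides it by $\sqrt{q_{\omega_k}}$. The size $K$ KRVS distribution and the KRVS solution are

$$\Pr[\boldsymbol\omega]\propto\big|(\mathbf T_{\boldsymbol\omega}\mathbf X)^{\mathrm T}\mathbf T_{\boldsymbol\omega}\mathbf X\big|\prod_{k=1}^Kq_{\omega_k},\qquad \hat{\mathbf w}:=\arg\min_{\mathbf w}\|\mathbf T_{\boldsymbol\omega}(\mathbf X\mathbf w-\mathbf y)\|. \tag{2}$$

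The determinant in Equation (2) is called the volume of the sample.

**Remark 1.** Algorithm 2 of the KRVS paper draws $B=\max(K,4R^2)$ independent indices from $\mathbf q$. It accepts them with probability equal to their volume divided by $B^R|\mathbf X^{\mathrm T}\mathbf X|$, which gives Equation (2) at size $B$. It then keeps $K$ positions with probability proportional to their volume. By Cauchy–Binet, the normalizer of this second stage is $\binom{B-R}{K-R}$ times the first volume. The first volume therefore cancels, leaving Equation (2) at size $K$.

The algorithm is well defined only if its acceptance ratio never exceeds $1$. For $N=1$ this follows from the AM–GM inequality (Dereziński et al., 2018). For $N\ge2$ it can fail: with identity factors, a sample that is split equally among the $R$ nonzero rows has ratio $R^{(N-1)R}$. Like the original analysis, we take Equation (2) as the meaning of KRVS on all inputs. This covers the algorithm whenever it is well defined. We make no claim about truncating the ratio at $1$, which changes the distribution.

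### 4.2 Our Contribution: Relative Error Approximation

**Theorem 1 (Relative Error-KRVS).** *Let $\mathbf w^*=\arg\min_{\mathbf w}\|\mathbf X\mathbf w-\mathbf y\|$, and let $\hat{\mathbf w}$ be the KRVS solution at sample size $K\ge R$.*

*(a) If $\eta>0$ and $K\ge R+R^N\big(1/\eta+\log(R/\eta)\big)$, then*

$$\mathbb E\|\mathbf X\hat{\mathbf w}-\mathbf y\|^2\le(1+\eta)\|\mathbf X\mathbf w^*-\mathbf y\|^2. \tag{3}$$

*(b) For every $c>1$ there is a constant $C$, depending only on $c$, with the following property. If $\epsilon>0$, $\delta\in(0,1)$ and $K\ge R^N\max\{C\log(R/\delta),\,c/(\epsilon\delta)\}$, then Equation (3) holds with $\eta=\epsilon\delta$, and with probability at least $1-\delta$,*

$$\|\mathbf X\hat{\mathbf w}-\mathbf y\|^2\le(1+\epsilon)\|\mathbf X\mathbf w^*-\mathbf y\|^2. \tag{4}$$

*For $c=1.02$ one may take $C=144/(1-\sqrt2)^2$.*

The idea is that one more sampled row helps at least as much as one stochastic gradient step, whatever the step size $t$. The following deterministic lemma makes this comparison possible.

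**Lemma 2 (Leave-one-out identity).** *Consider pairs $(\mathbf z_k,\rho_k)\in\mathbb R^R\times\mathbb R$, $k\in\langle m\rangle$, with $m>R$. Let $D=|\sum_k\mathbf z_k\mathbf z_k^{\mathrm T}|$, and let $\mathbf v$ minimize $\sum_k(\rho_k-\mathbf z_k^{\mathrm T}\mathbf v)^2$. Define $D_{-k}$ and $\mathbf v_{-k}$ in the same way with pair $k$ omitted, and put $\mathbf g_k:=(\rho_k-\mathbf z_k^{\mathrm T}\mathbf v_{-k})\mathbf z_k$. Then, for every $t\in\mathbb R$,*

$$\sum_kD_{-k}=(m-R)D,\qquad \sum_kD_{-k}(\mathbf v_{-k}+t\mathbf g_k)=(m-R)D\,\mathbf v. \tag{5}$$

*Proof.* If $D=0$, every $D_{-k}$ vanishes. Otherwise, let $\mathbf G=\sum_k\mathbf z_k\mathbf z_k^{\mathrm T}$ and $h_k=\mathbf z_k^{\mathrm T}\mathbf G^{-1}\mathbf z_k$. Then $D_{-k}=(1-h_k)D$ and $\sum_kh_k=R$, which gives the first identity.

Subtracting the normal equations of $\mathbf v_{-k}$ from those of $\mathbf v$ gives $\mathbf v-\mathbf v_{-k}=\mathbf G^{-1}\mathbf g_k$. Multiplying by $\mathbf z_k^{\mathrm T}$ shows that $\rho_k-\mathbf z_k^{\mathrm T}\mathbf v=(1-h_k)(\rho_k-\mathbf z_k^{\mathrm T}\mathbf v_{-k})$. By the normal equations of $\mathbf v$,

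$$\sum_kD_{-k}\,\mathbf g_k=D\sum_k(\rho_k-\mathbf z_k^{\mathrm T}\mathbf v)\mathbf z_k=\mathbf 0.$$

Since $\mathbf v_{-k}+t\mathbf g_k=\mathbf v+(t\mathbf I-\mathbf G^{-1})\mathbf g_k$, the second identity follows. □

**Proof of Theorem 1**

*Step 1: Normalization.* Let $\mathbf r=\mathbf y-\mathbf X\mathbf w^*$. If $\mathbf r=\mathbf 0$, then $\hat{\mathbf w}=\mathbf w^*$ on every sample of positive volume. Otherwise, scale $\mathbf y$ so that $\|\mathbf r\|=1$.

Let $\mathbf U=\mathbf X(\mathbf X^{\mathrm T}\mathbf X)^{-1/2}$ have rows $\mathbf u_i^{\mathrm T}$, and put $M:=R^N$. Fact 1 gives $\|\mathbf u_i\|^2\le Mq_i$. In particular, $\mathbf u_i=\mathbf 0$ whenever $q_i=0$. For $i$ drawn from $\mathbf q$, the pair $(\mathbf z,\rho):=(\mathbf u_i,r_i)/\sqrt{q_i}$ therefore satisfies

$$\mathbb E[\mathbf z\mathbf z^{\mathrm T}]=\mathbf I,\qquad\mathbb E[\rho\mathbf z]=\mathbf 0,\qquad\mathbb E[\rho^2]\le1,\qquad\|\mathbf z\|^2\le M. \tag{6}$$

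In the rest of the proof, expectations are over *independent* copies of this pair. Let $D_K$ and $\mathbf v_K$ be the determinant and the least-squares solution formed from $K$ copies, as in Lemma 2. The substitution $\mathbf v=(\mathbf X^{\mathrm T}\mathbf X)^{1/2}(\mathbf w-\mathbf w^*)$ gives $\mathbf X\mathbf w-\mathbf y=\mathbf U\mathbf v-\mathbf r$, whose squared norm is $1+\|\mathbf v\|^2$. By Equation (2), the expected excess error of KRVS is

$$V_K:=\frac{\mathbb E[D_K\|\mathbf v_K\|^2]}{\mathbb E[D_K]}.$$

*Step 2: The sample size $R$.* Let $\mathbf Z$ have rows $\mathbf z_1^{\mathrm T},\dots,\mathbf z_R^{\mathrm T}$, and let $\mathbf Z_j$ be $\mathbf Z$ with column $j$ replaced by $(\rho_1,\dots,\rho_R)^{\mathrm T}$. Cramer's rule gives $D_R\|\mathbf v_R\|^2\le\sum_j|\mathbf Z_j|^2$, with equality when $D_R>0$. By Fact 2 and Equation (6), $\mathbb E[D_R]=R!$ and $\mathbb E|\mathbf Z_j|^2=R!\,\mathbb E[\rho^2]\le R!$. Hence $V_R\le R$.

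*Step 3: One more row.* Lemma 2 with $m=K+1$ and the convexity of $\|\cdot\|^2$ give

$$(K+1-R)\,D_{K+1}\|\mathbf v_{K+1}\|^2\le\sum_{k=1}^{K+1}D_{-k}\|\mathbf v_{-k}+t\mathbf g_k\|^2.$$

The terms on the right have equal expectations. Likewise, the first identity in Equation (5) gives $(K+1-R)\mathbb E[D_{K+1}]=(K+1)\mathbb E[D_K]$. Taking expectations and dividing yields

$$V_{K+1}\le\frac{\mathbb E\big[D_K\|\mathbf v_K+t(\rho-\mathbf z^{\mathrm T}\mathbf v_K)\mathbf z\|^2\big]}{\mathbb E[D_K]},$$

where $(\mathbf z,\rho)$ is independent of $(D_K,\mathbf v_K)$. For fixed $\mathbf v$, Equation (6) shows that $(\rho-\mathbf z^{\mathrm T}\mathbf v)\mathbf z$ has mean $-\mathbf v$ and mean squared norm at most $M(1+\|\mathbf v\|^2)$. Thus $V_{K+1}\le(1-2t)V_K+t^2M(1+V_K)$. The best step size gives

$$V_{K+1}\le(1-t_K)V_K,\qquad t_K:=\frac{V_K}{M(1+V_K)}\in[0,1). \tag{7}$$

*Step 4: Solving the recursion.* The sequence $V_K$ is nonincreasing, and there is nothing to prove once it reaches $0$. The function $\Phi(V):=1/V-\log V$ is strictly decreasing for $V>0$. Since $1/(1-t)\ge1+t$ and $-\log(1-t)\ge t$, Equation (7) implies

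$$\Phi(V_{K+1})\ge\Phi(V_K)+t_K\Big(\frac1{V_K}+1\Big)=\Phi(V_K)+\frac1M.$$

Step 2 gives $\Phi(V_R)\ge-\log R$, so $\Phi(V_K)\ge(K-R)/M-\log R$. Under the hypothesis of (a), the right side is at least $\Phi(\eta)$. Hence $V_K\le\eta$, which proves (a).

*Step 5: The constants in (b).* By Markov's inequality for the nonnegative excess error, it suffices to show $V_K\le\epsilon\delta$. If $R=1$, then $V_1\le1$ and Equation (7) reads $V_{K+1}\le V_K/(1+V_K)$, so $V_K\le1/K\le\epsilon\delta$.

If $R\ge2$, put $\kappa:=K/M$, so that $\kappa\ge C\log R\ge C\log2$. Since $R\le M$, part (a) applies with $\eta=c/\kappa\le\epsilon\delta$ provided that

$$\frac1c+\frac1C+\frac{1+\log\kappa}{\kappa}\le1.$$

The last term decreases to $0$ on $\kappa\ge1$, so this holds when $C$ is large enough in terms of $c$. For $c=1.02$ and $C=144/(1-\sqrt2)^2>839$, we have $\kappa>581$. The left side is then below $0.981+0.002+0.013<1$. □

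**Remark 2.** At exactly the sample size in Equation (1), part (b) gives the factor $1+1.02\epsilon\le(1+\epsilon)^2$. Hence $\|\mathbf X\hat{\mathbf w}-\mathbf y\|\le(1+\epsilon)\|\mathbf X\mathbf w^*-\mathbf y\|$ holds with probability at least $1-\delta$, with no change of constants. This unsquared inequality is how the KRVS paper defines relative error approximation in its Equation (16).

**Remark 3.** Lemma 2 also gives unbiasedness. Let $\mathbf b_K=\mathbb E[D_K\mathbf v_K]/\mathbb E[D_K]$. Taking expectations in Equation (5) shows that $\mathbf b_{K+1}=(1-t)\mathbf b_K$ for every $t$. This forces $\mathbf b_K=\mathbf 0$.

## 5 KRVS based CP Decomposition

An ALS update for a tensor with $N\ge2$ modes minimizes $F(\mathbf A)=\|\mathbf A_{\ne n}\mathbf A^{\mathrm T}-\mathbf X_{(n)}^{\mathrm T}\|_F^2$. Here $\mathbf X_{(n)}$ is the mode $n$ matricization of the tensor, and $\mathbf A_{\ne n}$ is the Khatri-Rao product of the other $N-1$ factors, each assumed to have rank $R$.

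**Corollary 3 (Relative Error: CP-KRVS).** *Let $c,C,\epsilon,\delta$ be as in Theorem 1(b). Let $\bar{\mathbf A}$ be the update computed from a single KRVS sample of size $K\ge R^{N-1}\max\{C\log(R/\delta),\,c/(\epsilon\delta)\}$. Then $F(\bar{\mathbf A})\le(1+\epsilon)\min F$ with probability at least $1-\delta$.*

*Proof.* The sampling distribution does not depend on the right-hand side. Summing Equation (3) over the columns of $\mathbf X_{(n)}^{\mathrm T}$ gives $\mathbb E[F(\bar{\mathbf A})-\min F]\le\epsilon\delta\min F$. Apply Markov's inequality. □

## 6 Sharpness of the Sample Size

### 6.1 The coefficient $c=1$ fails

The example below consists of $R+1$ rows with a single linear dependence, padded with negligible rows. Rhee et al. (2026) use a design of this type as an extremal case for ordinary volume sampling.

We use the Efron–Stein inequality (Efron & Stein, 1981; Steele, 1986). For a square-integrable function $f$ of independent variables, it states that $\operatorname{Var}f\le\frac12\sum_k\mathbb E(f-f^{(k)})^2$, where $f^{(k)}$ is obtained by independently redrawing variable $k$.

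**Proposition 4.** *For every $N\ge1$ and $C>0$, there are a Khatri-Rao regression problem, $\epsilon,\delta\in(0,1)$, and a sample size $K=R^N/(\epsilon\delta)\ge CR^N\log(R/\delta)$ such that, under Equation (2), Equation (4) holds with probability less than $1-\delta$.*

*Proof.* For a large integer $\kappa$, take

$$R=\kappa^{13},\qquad K=\kappa R^N,\qquad\epsilon=\frac1{\kappa-1},\qquad\delta=1-\frac1\kappa.$$

Then $\epsilon\delta=1/\kappa$, and $\kappa\ge C\log(R/\delta)$ when $\kappa$ is large.

*The instance.* Let $\mathbf A^{(1)}\in\mathbb R^{(R+1)\times R}$ have orthonormal columns orthogonal to the all-ones vector $\mathbf 1$. For $n\ge2$, let $\mathbf A^{(n)}$ be the $R\times R$ matrix $\tau\mathbf I$ with its first row replaced by ones. For every $\tau\ne0$, the factors have rank $R$ and $\mathbf q$ is uniform, with entries $p=1/((R+1)R^{N-1})$.

Call the rows $(j,1,\dots,1)$ of $\mathbf X$ the main rows. They form $\mathbf A^{(1)}$, and all other rows tend to zero with $\tau$. Let $\mathbf y$ be the indicator of the main rows. Then $\mathbf w^*=\mathbf 0$ and the optimal squared residual is $R+1$.

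It suffices to treat $\tau=0$ while keeping $\mathbf q$ uniform. Indeed, there are finitely many samples, and their probabilities are continuous in $\tau$. The residual is continuous at $\tau=0$ on each sample that has positive volume there. A failure probability above $\delta$ therefore persists for small $\tau\ne0$.

*The sample.* All $R\times R$ minors of $\mathbf A^{(1)}$ have square $1/(R+1)$. By Cauchy–Binet, the volume of a sample is proportional to the number of ways to choose $R$ positions holding distinct main rows. Up to order, a KRVS sample thus consists of $R$ distinct main rows and $m=K-R$ independent uniform draws. By symmetry, we may take the former to be the first $R$ main rows. Let $n_j$ be the multiplicity of main row $j$. For $j\le R$, it is distributed as $n:=1+\mathrm{Bin}(m,p)$, and $\lambda:=mp\in[\kappa-2,\kappa]$.

*The error.* The residual $\mathbf e=\mathbf 1-\mathbf A^{(1)}\hat{\mathbf w}$ minimizes $\sum_jn_je_j^2$ subject to $\sum_je_j=R+1$. If $n_{R+1}\ge1$, then $e_j\propto1/n_j$. Otherwise, $\mathbf e$ is supported on its last entry. Put $S_a:=\frac1R\sum_{j\le R}n_j^{-a}$. In both cases, the ratio of the squared residual to its optimum satisfies

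$$\Gamma:=\frac{\|\mathbf e\|^2}{R+1}\ge\frac{S_2}{(S_1+1/R)^2}. \tag{8}$$

In the second case, this follows from $\Gamma=R+1$ and $S_2/S_1^2\le R$.

For $1\le a\le4$, shifting the index in the binomial sum gives

$$\mu_a:=\mathbb E\frac1{n(n+1)\cdots(n+a-1)}=\frac{\Pr[\mathrm{Bin}(m+a,p)\ge a]}{(m+1)\cdots(m+a)\,p^a}=\lambda^{-a}\big(1+O(\kappa^{-3})\big).$$

The last equality holds because $m\ge\kappa^{13}$ and the probability is $1-O(\kappa^3e^{-\kappa})$. We have $\mathbb E S_1=\mu_1$. We also have $\mathbb E S_2\ge\mu_2+\mu_3+2\mu_4$, since

$$\frac1{n^2}=\frac1{n(n+1)}+\frac1{n(n+1)(n+2)}+\frac2{n^2(n+1)(n+2)}.$$

Redrawing one of the $m$ draws changes $S_a$ by at most $1/R$, and changes it with probability at most $2Rp$. The Efron–Stein inequality gives $\operatorname{Var}S_a\le\lambda/R\le\kappa^{-12}$. By Chebyshev's inequality, $S_1$ and $S_2$ both lie within $\kappa^{-5}$ of their means with probability at least $1-2\kappa^{-2}$. On this event, Equation (8) and $\lambda\le\kappa$ give

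$$\Gamma\ge1+\frac1\kappa+\frac2{\kappa^2}-O(\kappa^{-3})>1+\frac1{\kappa-1}=1+\epsilon$$

for large $\kappa$. Equation (4) therefore holds with probability at most $2\kappa^{-2}<1-\delta$. □

### 6.2 Inputs on which the rejection sampler is well defined

For $N=1$, Algorithm 2 of the KRVS paper is always well defined, so Proposition 4 refutes the printed statement for the algorithm itself. For $N\ge2$, being well defined is a strong restriction on the input. Under this restriction the printed statement is true.

**Proposition 5.** *Let $N\ge2$, let $K$ satisfy Equation (1), and suppose that the acceptance ratio in Remark 1 never exceeds $1$. Then Equation (4) holds with probability at least $1-\delta$.*

*Proof.* Step 5 already covers $R=1$. For $R\ge2$ we have $K>581R^2$, so $B=K$ and the assumption says that $D_K\le K^R$ always.

Fix a possible value $\mathbf z_0$ of $\mathbf z$, and rotate it onto the first coordinate axis. Form a sample from $2R$ copies of $\mathbf z_0$ and $m=K-2R$ independent draws. The copies only add $2R\|\mathbf z_0\|^2$ to the first diagonal entry of the Gram matrix. By Cauchy–Binet and Fact 2 in dimensions $R$ and $R-1$, the expected determinant is

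$$m(m-1)\cdots(m-R+2)\,\big(m-R+1+2R\|\mathbf z_0\|^2\big)\ge(K-3R)^R\Big(1+\frac{2R\|\mathbf z_0\|^2}K\Big).$$

This is at most $K^R$, so Bernoulli's inequality gives $(1-3R^2/K)(1+2R\|\mathbf z_0\|^2/K)\le1$. It follows that $\|\mathbf z_0\|^2\le1.5R/(1-3R^2/K)\le0.8R^N$. The proof of Theorem 1 now applies with $M=0.8R^N\ge R$, for which $K/M\ge\max\{C\log R,\,1.02/(\epsilon\delta)\}$. □

## 7 Conclusion

This work proved the relative error guarantee of KRVS by comparing each additional sampled row with one stochastic gradient step. The argument gives an explicit bound in expectation, and extends directly to CP factor updates. It uses the Khatri-Rao structure only through $l_i\le Mq_i$, so it applies to volume rescaled sampling from any such distribution $\mathbf q$. Every coefficient $c>1$ of $1/(\epsilon\delta)$ is attainable, and $c=1$ is not. The counterexample has $\delta$ close to $1$, and we have not determined whether $c=1$ suffices when $\delta$ is restricted to be small.

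## References

Anonymous. Scalable and accurate CP decomposition using Khatri-Rao volume sampling. Manuscript under double-blind review, n.d.

Dehua Cheng, Richard Peng, Yan Liu, and Ioakeim Perros. SPALS: Fast alternating least squares via implicit leverage scores sampling. *Advances in Neural Information Processing Systems*, 29, 2016.

Michał Dereziński and Manfred K. Warmuth. Unbiased estimates for linear regression via volume sampling. *Advances in Neural Information Processing Systems*, 30, 2017.

Michał Dereziński and Manfred K. Warmuth. Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research*, 19(23):1–39, 2018.

Michał Dereziński, Manfred K. Warmuth, and Daniel Hsu. Leveraged volume sampling for linear regression. *Advances in Neural Information Processing Systems*, 31, 2018.

Michał Dereziński, Manfred K. Warmuth, and Daniel Hsu. Unbiased estimators for random design regression. *Journal of Machine Learning Research*, 23(167):1–46, 2022.

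Bradley Efron and Charles Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

Ethan N. Epperly, Gil Goldshlager, and Robert J. Webber. Randomized Kaczmarz with tail averaging. arXiv:2411.19877, 2024.

Jürgen Forster and Manfred K. Warmuth. Relative expected instantaneous loss bounds. In *Conference on Computational Learning Theory*, 2000.

Yichen Huang, Yuqi Pan, Michael Mitzenmacher, Milind Tambe, and Yiling Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.

Tamara G. Kolda and Brett W. Bader. Tensor decompositions and applications. *SIAM Review*, 51(3):455–500, 2009.

Brett W. Larsen and Tamara G. Kolda. Practical leverage-based sampling for low-rank tensor decomposition. *SIAM Journal on Matrix Analysis and Applications*, 43(3):1488–1517, 2022.

Deanna Needell, Nathan Srebro, and Rachel Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *Advances in Neural Information Processing Systems*, 27, 2014.

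Anthony Nouy and Bertrand Michel. Weighted least-squares approximation with determinantal point processes and generalized volume sampling. arXiv:2312.14057, 2023.

Kihun Rhee, Hanjoon Byun, and Junpyo Seo. Contact geometry and covariance deficits in volume-sampled least squares. arXiv:2608.26877, 2026.

J. Michael Steele. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 14(2):753–758, 1986.

Thomas Strohmer and Roman Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15(2):262–278, 2009.
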